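\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[margin=2.3cm,nohead]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Number of Subproblems in Single-Cut and Batch-Cutting Norm Minimization for Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
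We study how many subproblems the norm-minimization algorithm for convex vector optimization has to solve. With $q$ objectives it reaches Hausdorff error $\eps$ after the optimal number $O(\eps^{-(q-1)/2})$ of cuts, but it solves a subproblem at every vertex that it generates. We prove that the worst-case number of subproblems has order $\eps^{-1}$ for $q=3$ and $\eps^{-2}$ for $q=4$, up to logarithmic factors. In general the exponent lies between $q^2/8-O(1)$ and $q^2/4$, and it exceeds $(q-1)/2$ for every $q\ge4$. No choice of vertices or batch sizes avoids a quadratic exponent: there are problems on which every run ends with $\Omega(\eps^{-q(q-4)/16})$ vertices. Finally, for $q\ge4$, batches of size $K$ can cost $\Omega(K^{\lfloor q/2\rfloor})$ subproblems without saving any iterations. Adding all available cuts can cost $2^{\Omega(1/\sqrt\eps)}$ subproblems on a problem for which the single-cut algorithm needs polylogarithmically many.
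\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithm of Ararat, Ulus and Umer~\cite{AUU22,AUU24} solves a convex vector optimization problem (CVOP) with $q$ objectives by enclosing a compact slice $A$ of its upper image in polytopes $P_0\supseteq P_1\supseteq\cdots$. Each vertex $v$ of $P_k$ gives rise to a convex program,
\begin{equation}\label{eq:sub}
y^v:=\arg\min_{y\in A}\|y-v\|,
\end{equation}
whose solution provides a supporting halfspace of $A$. The standard algorithm adds the halfspace of a farthest vertex. The batch-cutting algorithm of Alshahrani~\cite{Als26} adds those of the $K$ farthest vertices.

The number of iterations is known. Both algorithms reach Hausdorff error $\eps$ in $O(\eps^{-(q-1)/2})$ iterations~\cite{AUU24,Als26}, and a ball requires that many cuts.

The running time, however, is governed by the number of vertices. In the experiments of~\cite{Als26}, the programs~\eqref{eq:sub} take over 99\% of the time. Batch cutting there always saves iterations, yet it is sometimes slower because the vertex count grows. For general $A$, the only bound we know of on the total number $\N$ of subproblems comes from McMullen's upper bound theorem~\cite{McM70}. It gives $\N=O(\eps^{-(q-1)\lceil q/2\rceil/2})$ for the standard algorithm, which leaves open whether $\N$ is ever of larger order than $\eps^{-(q-1)/2}$.

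In this paper we prove three results on $\N$.
\begin{enumerate}
\item For the standard algorithm, we determine the worst-case exponent of $1/\eps$ exactly for $q=3,4$ and within a factor of two for all $q$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Table~\ref{tab:exp}). The algorithm is optimal up to logarithmic factors for three objectives, and suboptimal by a power of $1/\eps$ for four or more.
\item An exponent of order $q^2$ occurs for every rule of selecting vertices and every batch size, even if the rule knows $A$ in advance (Theorem~\ref{thm:all}).
\item For $q\ge4$, the cost of batch cutting can grow like $K^{\lfloor q/2\rfloor}$. With unrestricted batches it admits no bound polynomial in $1/\eps$ (Theorem~\ref{thm:batch}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Worst-case exponents of $1/\eps$ for the standard algorithm, ignoring logarithmic factors.}\label{tab:exp}
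\begin{tabular}{lccccc}
\toprule
 & $q=3$ & $q=4$ & $q=5$ & $q=6$ & $q\to\infty$\\
\midrule
Number of cuts & $1$ & $3/2$ & $2$ & $5/2$ & $\sim q/2$\\
$\N$, lower bound (Theorem~\ref{thm:lower}) & $1$ & $2$ & $3$ & $4$ & $\sim q^2/8$\\
$\N$, upper bound (Theorem~\ref{thm:upper}) & $1$ & $2$ & $9/2$ & $6$ & $\sim q^2/4$\\
$\N$, upper bound theorem alone & $2$ & $3$ & $6$ & $15/2$ & $\sim q^2/4$\\
\bottomrule
\end{tabular}
\end{table}

Outer approximation in objective space goes back to Benson~\cite{Ben98}; see~\cite{LRU14} for the convex case and~\cite{KU23} for vertex selection rules. The closest earlier result on our question is due to Efremov and Kamenev~\cite{EK11}. For bodies with $C^2$ boundary and positive curvature, they obtained the optimal order of both vertices and facets for greedy inner approximation. Efremov~\cite{Efr19} bounded the complexity of one such method on the ball. We make no assumption on smoothness or curvature.

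The losses in (i)--(iii) are caused by the algorithms. Dudley's construction~\cite{Dud74} approximates any convex body using $O(\eps^{-(q-1)/2})$ projections, and Arya, Arya, da Fonseca and Mount~\cite{AAFM22} showed that some approximating polytope has only $O(\eps^{-(q-1)/2})$ faces in total.

Large intermediate polytopes are known in exact convex hull computation~\cite{ABS97,Bre99}, where there is no accuracy parameter. Here each cut must have depth greater than $\eps$ and must be produced by~\eqref{eq:sub}. Our constructions use cyclic polytopes and the pulling of vertices~\cite{Zie95}. They also use hierarchical perturbations in the spirit of deformed products~\cite{AZ99} and of Erickson's large regular triangulations of point sets with small spread~\cite{Eri05}. Section~\ref{sec:batch} starts from a chain of cuts that can only be discovered one at a time, as in the lower bounds for the Chord algorithm~\cite{DDY16}. The upper bound uses Dudley's packing argument and the idea, from~\cite{AAFM22}, of playing the volume of a cap against a dual volume. Its new ingredient is Lemma~\ref{lem:crease}.

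Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} treat the standard algorithm, Section~\ref{sec:all} arbitrary selection rules, and Section~\ref{sec:batch} batch cutting. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We consider the problem
\begin{equation}\label{P}\tag{P}
\min\ \Gamma(x)\quad\text{with respect to }\le_C\quad\text{subject to }x\in X,
\end{equation}
where $C\subset\R^q$ is a solid pointed polyhedral cone, $X$ is a convex body, and $\Gamma$ is continuous and $C$-convex. The slice $A$ is a bounded intersection of the upper image $\Gamma(X)+C$ with a halfspace, as in~\cite{AUU24}.

\begin{assumption}[Standing hypotheses]\label{ass}
We have $q\ge3$, the norm is Euclidean, and subproblems are solved exactly. The set $A$ is a convex body, and $P_0\supseteq A$ is a polytope with $J$ facets and diameter $D$.
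\end{assumption}

Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $q$ and $J$. Write $d(x):=\dist(x,A)$. The \emph{error} of a polytope $P\supseteq A$ is $\delta_H(P,A)=\max_Pd$, which is attained at a vertex. For $v\notin A$, put $w^v:=(v-y^v)/d(v)$ and $g^v(x):=\ip{w^v}{x-y^v}$. The \emph{cut} of $v$ is the halfspace $\{g^v\le0\}\supseteq A$, and its \emph{depth} is $g^v(v)=d(v)$. Note that $g^v\le d$ everywhere.

At iteration $k$, the algorithms do the following.
\begin{enumerate}[label=\arabic*.]
\item Solve~\eqref{eq:sub} at the vertices of $P_k$. A vertex is \emph{eligible} if $d(v)>\eps$. Let $N_k^\eps$ be the number of eligible vertices.
\item If $N_k^\eps=0$, stop.
\item Select a nonempty set of eligible vertices, and intersect $P_k$ with their cuts to obtain $P_{k+1}$.
\end{enumerate}
The \emph{standard algorithm} selects one farthest vertex, as does its parallel version~\cite[Algorithm~1]{Als26}. The \emph{batch-cutting algorithm}~\cite[Algorithm~2]{Als26} selects the $\min(K,N_k^\eps)$ farthest vertices. We allow $K=\infty$.

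\begin{definition}[Number of subproblems]
The cost of a run is $\N:=\bigl|\bigcup_k\ext(P_k)\bigr|$.
\end{definition}

This is the number of programs solved when solutions are cached, as in~\cite{AUU24}. Our lower bounds hold a fortiori without caching.

We use three classical facts~\cite{McM70,Sch14}.
\begin{enumerate}[label=(F\arabic*)]
\item A polytope defined by $m$ inequalities in a $p$-dimensional space has $O(m^{\lfloor p/2\rfloor})$ vertices.
\item If $Q\subset\R^p$ is convex with diameter at most $1$ and $0<t\le1$, then $\{x:|\dist(x,Q)-1|\le3t\}$ can be covered by $O(t^{1-p})$ sets of diameter less than $t$. (By Steiner's formula, its $t$-neighborhood has volume $O(t)$.)
\item If $Q\subset\R^q$ is a convex body with centroid $x$, then $x+(Q-Q)/(q+1)\subseteq Q$.
\end{enumerate}
We also use the existence and basic properties of self-concordant barriers.

\begin{proposition}[{\cite[Theorem~2.5.1]{NN94}, \cite[Sections~4.1--4.2]{Nes04}}]\label{prop:barrier}
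For every convex body $L\subset\R^q$ there is a $C^3$ function $F$ on $\inte L$, with positive definite Hessian $H$, such that the norms $\|e\|_x:=\ip{H(x)e}{e}^{1/2}$ satisfy the following for all $x\in\inte L$.
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item If $\|y-x\|_x\le1$, then $y\in L$. If $\|y-x\|_x\le\frac12$, then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$.
\item $\|\nabla F(x)\|\lesssim1/\dist(x,\partial L)$.
\item If $x+e$ and $x-e$ lie in $L$, then $\|e\|_x\lesssim1$.
\end{enumerate}
\end{proposition}

If $\ell$ is an affine function that is nonnegative on $L$, or a minimum of finitely many such functions, then (B1) gives
\begin{equation}\label{eq:slack}
|\ell(y)-\ell(x)|\le\ell(x)\,\|y-x\|_x\qquad\text{whenever }\|y-x\|_x\le1.
\end{equation}

\section{Standard algorithm: upper bound}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, for $0<\eps\le D$, every run of the standard algorithm satisfies
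\[
\N\lesssim\Bigl((D/\eps)^{(q-2)/2}\,\log^2(2D/\eps)\Bigr)^{\lceil q/2\rceil}.
\]
\end{theorem}

The vertices created by a cut are controlled by the number of earlier cuts that it meets. The next lemma says that cuts which meet another cut at a definite angle are no more numerous, up to a logarithm, than the cuts of a problem with one objective fewer.

\begin{lemma}[Cuts that reach a crease]\label{lem:crease}
Let $0<\eta\le1$. For $i$ in a finite set $I$, let $u_i,v_i$ be points of the unit ball of $\R^q$, and let $g_i,g_i'$ be affine functions with $\|\nabla g_i-e_1\|\le\frac14$ and $\|\nabla g_i'-e_2\|\le\frac14$. Put $G:=\max_ig_i$ and $G':=\max_ig_i'$. Suppose that
\begin{enumerate}
\item $G\le2\eta$ and $G'\le2\eta$ at all the points $u_i$ and $v_i$;
\item $g_i(u_i)=g_i'(u_i)=0$ and $g_i(v_i)\ge0$;
\item $\ip{\nabla g_i-\nabla g_l}{v_i-v_l}\ge\eta$ for $i\ne l$.
\end{enumerate}
Then $|I|\lesssim\eta^{-(q-2)/2}\log(2/\eta)$.
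\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:barrier} to the bodies
\[
L:=\{\|x\|\le2,\ G\le4\eta,\ G'\le4\eta\}\subset L':=\{\|x\|\le3,\ G'\le6\eta\},
\]
obtaining $F,H,\|\cdot\|_x$ and $F',H',\|\cdot\|'_x$. Put $R:=6\eta-G'$. For $x\in L$ we have $2\eta\le R(x)\le12$ and $\dist(x,\partial L')\gtrsim R(x)$.

\medskip\noindent\emph{Step 1: One ellipsoid for each cut.}
The cap $\{x\in L:g_i(x)\ge-2\eta\}$ contains $u_i$ and the ball of radius $\eta$ about $v_i$. Let $x_i$ be its centroid, and let $E_i:=\{x:\|x-x_i\|_{x_i}\le\frac14\}$. By (B1), $E_i\subseteq\frac34x_i+\frac14L$. Together with (F3), (B1) and (B3), this shows that every $x\in E_i$ satisfies
\begin{equation}\label{eq:cell}
\dist(x,\partial L)\gtrsim\eta,\qquad\|u_i-x\|_x\lesssim1,\qquad\|v_i-x\|_x\lesssim1.
\end{equation}
Apply~\eqref{eq:slack} at $x_i$ to $4\eta-g_i$ and to $R$. For $x\in E_i$ and $e\in\R^q$ we get
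\begin{equation}\label{eq:cell2}
|G(x)|\le4\eta,\qquad|\ip{\nabla g_i}{e}|\lesssim\eta\|e\|_x,\qquad\tfrac34R(x_i)\le R(x)\le\tfrac54R(x_i).
\end{equation}
If $x\in E_i\cap E_l$ with $i\neq l$, then (iii) and~\eqref{eq:cell2} give $\|v_i-v_l\|_x\gtrsim1$. By~\eqref{eq:cell} and a packing argument in the norm $\|\cdot\|_x$, each point lies in $O(1)$ of the $E_i$. Also, $\int_{E_i}\sqrt{\det H}\gtrsim1$ by (B1).

Split $I$ into $O(\log(2/\eta))$ classes $I_r:=\{i:r<R(x_i)\le2r\}$. Fix one class and let $Y:=\bigcup_{i\in I_r}E_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|I_r|^2\lesssim\Bigl(\int_Y\sqrt{\det H}\Bigr)^2\le\vol(Y)\int_Y\det H.
\end{equation}

\medskip\noindent\emph{Step 2: The first factor.}
Consider the map that replaces the first two coordinates of $x$ by $G(x)$ and $G'(x)$. It differs from the identity by a $\frac12$-Lipschitz map, so it has a $2$-Lipschitz inverse. By~\eqref{eq:cell2}, it sends $Y$ into a box with sides $8\eta,3r,4,\dots,4$. Hence $\vol(Y)\lesssim\eta r$.

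\medskip\noindent\emph{Step 3: The second factor.}
The map $\eta\nabla F+r\nabla F'$ is the gradient of a strictly convex function, so it is injective. By (B2), its norm on $Y$ is $O(1)$. A change of variables gives $\int_Y\det(\eta H+rH')\lesssim1$. We claim that
\[
\det(\eta H+rH')\gtrsim(r/\eta)\det(\eta H)\quad\text{on }Y.
\]
This is clear if $r\le20\eta$. Otherwise, let $x\in E_i$ with $i\in I_r$. Then $R(x)\ge15\eta$ and $R(u_i)\le6\eta$, so~\eqref{eq:slack} for $L'$ gives $\|u_i-x\|_x'\ge\frac12$. Since $\|u_i-x\|_x\lesssim1$, the largest eigenvalue of $H(x)^{-1}H'(x)$ is $\gtrsim1$. The other eigenvalues are positive, and the claim follows.

Thus $\int_Y\det H\lesssim\eta^{1-q}/r$, and~\eqref{eq:cs} gives $|I_r|^2\lesssim\eta^{2-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $D=1$, and put $\Lambda:=\log_2(2/\eps)$. Let $v_i$ be the selected vertex of $P_{i-1}$, and write $g_i,w_i,d_i$ for $g^{v_i},w^{v_i},d(v_i)$. Then $1\ge d_1\ge d_2\ge\dots>\eps$. For $h=\eps,2\eps,4\eps,\dots$, the \emph{depth class} $h$ consists of the cuts with $h<d_i\le2h$. At most $\Lambda$ classes are nonempty.

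\medskip\noindent\emph{Step 1: Separation.}
For $i<j$ we have $g_i(v_j)\le0$ and $g_j(v_i)\le d_i$. Hence
\begin{align}
\ip{w_i-w_j}{v_i-v_j}&=d_i-g_i(v_j)+d_j-g_j(v_i)\ge d_j,\label{eq:sep}\\
\|(v_i+w_i)-(v_j+w_j)\|^2&\ge\|v_i-v_j\|^2+\|w_i-w_j\|^2+2d_j.\label{eq:minty}
\end{align}
In particular, $\|w_i-w_j\|>\eps$. Since $d(v_i+w_i)=1+d_i$, fact (F2) with $t=\sqrt h$ shows that class $h$ has $O(h^{-(q-1)/2})$ cuts.

\medskip\noindent\emph{Step 2: A local count.}
Call two cuts $i<j$ \emph{adjacent} if some point of $P_j$ lies on both hyperplanes, and fix such a point $u_{ij}=u_{ji}$. Let $\theta_{ij}$ be the sine of the angle between $w_i$ and $w_j$. For either member $i$ of an adjacent pair,
\begin{equation}\label{eq:segment}
[u_{ij},v_i]\subseteq P_{i-1},\quad\text{so on this segment $d\le d_i$ and $g_l\le0$ for all $l<i$.}
\end{equation}
Let $\theta,s\in(0,1]$. Let $I$ be a set of cuts whose normals $w_i$ form a set of diameter at most $4\theta$, and whose points $v_i$ form a set of diameter at most $4s$. Suppose that each $i\in I$ is adjacent to a cut $i'$ with $\theta/2<\theta_{ii'}\le\theta$ and $\|v_i-u_{ii'}\|\le s$. We claim that
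\begin{equation}\label{eq:local}
|I|\lesssim\Lambda\,(1+\theta s/\eps)^{(q-2)/2}.
\end{equation}

Write $u_i:=u_{ii'}$. Each $w_{i'}$ is within $2\theta$ of $w_i$ or of $-w_i$. We can therefore split the members of $I$ in a depth class $h$ into $O(1)$ groups, in each of which both $w_i$ and $w_{i'}$ vary by at most $\theta/100$. Groups with one member contribute $O(\Lambda)$ in total. For any other group, \eqref{eq:sep} gives $h\lesssim\theta s$. Fix a member $o$ of such a group, an orthonormal basis $b_3,\dots,b_q$ of $\{w_o,w_{o'}\}^\perp$, and a large constant $M$. Pass to the affine coordinates
\[
\frac{g_o(x)}{M\theta s},\qquad\frac{g_{o'}(x)}{M\theta s},\qquad\frac{\ip{b_k}{x-u_o}}{Ms}\quad(3\le k\le q),
\]
divide all $g_i$ and $g_{i'}$ by $M\theta s$, and put $\eta:=h/(M\theta s)$.

We check the hypotheses of Lemma~\ref{lem:crease}. Expand a vector of norm at most $\theta/100$ in the basis $w_o,w_{o'},b_3,\dots,b_q$. Its first two coefficients have modulus at most $1/50$, and the others form a vector of norm at most $\theta/100$. So the new gradients are within $\frac14$ of $e_1$ and $e_2$, respectively.

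Next let $x\in\{u_i,v_i\}$. Then $\|x-u_o\|\le6s$, and
\[
2h\ge g_o(x)\ge(g_o-g_i)(x)\ge(g_o-g_i)(u_o)-O(\theta s)\ge-2h-O(\theta s).
\]
One of the functions $g_{o'}\pm g_o$ has gradient of norm $O(\theta)$, and both vanish at $u_o$. Hence $|g_o(x)|+|g_{o'}(x)|\lesssim\theta s$. For large $M$, all the points lie in the unit ball and $\eta\le1$. Conditions (i) and (iii) follow from~\eqref{eq:segment} and~\eqref{eq:sep}, and (ii) is clear. The group therefore has $O(\Lambda(\theta s/h)^{(q-2)/2})$ members. Summing over $h$ proves~\eqref{eq:local}.

\medskip\noindent\emph{Step 3: Degrees.}
The \emph{scale} of an adjacent pair is the least $s\in\{1,\frac12,\frac14,\dots\}$ with
\[
s\ge\max\bigl\{\sqrt\eps,\ \theta_{ij},\ \|v_i-u_{ij}\|,\ \|v_j-u_{ij}\|\bigr\}.
\]
Fix $j$ and $s\ge\sqrt\eps$, and consider the pairs $\{i,j\}$ of scale at most $s$. Only $O(1)$ of them have $\theta_{ij}\le\eps$, because the normals are $\eps$-separated. Sort the others by the sign of $\ip{w_i}{w_j}$ and the dyadic size of $\theta_{ij}$, and apply~\eqref{eq:local} with $i'=j$. It follows that each cut belongs to
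\begin{equation}\label{eq:degree}
O\bigl(\Lambda^2s^{q-2}\eps^{-(q-2)/2}\bigr)
\end{equation}
pairs of scale at most $s$.

\medskip\noindent\emph{Step 4: Few cuts meet all pairs of a given scale.}
We show that there is a set of
\begin{equation}\label{eq:cover}
O\bigl(\Lambda s^{-1}\eps^{-(q-2)/2}\bigr)
\end{equation}
cuts containing a member of every pair of scale $s$. If $s<2\sqrt\eps$, take all cuts and use Step~1. Otherwise, each such pair has $\theta_{ij}>s/2$ or has a member $i$ with $\|v_i-u_{ij}\|>s/2$.

For members of pairs of the first kind, $d_i\le\|v_i-u_{ij}\|\le s$. By (F2) and~\eqref{eq:minty}, these cuts fall into $O(s^{1-q})$ sets in which $v_i$ and $w_i$ vary by less than $s$. Applying~\eqref{eq:local} with $\theta=s$ to each set gives~\eqref{eq:cover}.

Now consider the cuts $i$ with $\|v_i-u_{ij}\|>s/2$ for some $j$. Those with $d_i\ge s/100$ number $O(s^{-(q-1)/2})$, which is within~\eqref{eq:cover}. For each of the others, approximate the direction of $v_i-u_{ij}$ by a vector $e$ from a fixed $\frac1{50}$-net of the unit sphere. Then $|\ip{w_i}{e}|\le\frac1{25}$. The tenth of $[u_{ij},v_i]$ nearest to $v_i$ contains a point $x_i$ with $\ip{e}{x_i}\in\frac s{25}\mathbb Z$. Thus the points $x_i$ lie on $O(1/s)$ hyperplanes.

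Fix one such hyperplane $\Pi$ and a depth class $h$, and consider the cuts assigned to them. The gradient of $g_i|_\Pi$ has norm at least $0.99$. Let $\hat g_i$ be the positive multiple of $g_i|_\Pi$ with unit gradient $\hat w_i$. For $l<i$, \eqref{eq:segment} gives
\[
\ip{\hat w_i-\hat w_l}{x_i-x_l}=\hat g_i(x_i)-\hat g_l(x_i)+\hat g_l(x_l)-\hat g_i(x_l)\ge0.9d_i+0.9d_l-1.1d_l\ge h/2.
\]
So the points $x_i+\hat w_i\in\Pi$ are $\sqrt h$-separated. The convex set $\{x\in\Pi\cap P_0:\hat g_l(x)\le3h\text{ for all }l\}$ contains every $x_i$, and its distance from $x_i+\hat w_i$ lies in $[1-3h,1]$. By (F2) in dimension $q-1$, there are $O(h^{-(q-2)/2})$ such cuts. Summing over $h$ and $\Pi$ gives~\eqref{eq:cover}.

\medskip\noindent\emph{Step 5: Assembly.}
Put $\Delta:=\Lambda^2\eps^{-(q-2)/2}$. Multiply~\eqref{eq:degree} by~\eqref{eq:cover} and sum over the $O(\Lambda)$ scales. Since $q\ge3$, there are $O(\Delta^2)$ adjacent pairs. There are also $O(\Delta^2)$ cuts, and each cut $j$ is adjacent to $\deg(j)\lesssim\Delta$ others.

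The vertices created by cut $j$ are vertices of $P_j\cap\{g_j=0\}$. Within its hyperplane, this polytope is defined by the inequalities that are tight somewhere on it, and there are at most $\deg(j)+J$ of these. With $\kappa:=\lfloor(q-1)/2\rfloor\ge1$, fact (F1) gives
\[
\N\lesssim1+\sum_j(\deg(j)+J)^\kappa\lesssim\Delta^{\kappa-1}\Delta^2=\Delta^{\lceil q/2\rceil}.\qedhere
\]
\end{proof}

\section{Standard algorithm: lower bound}\label{sec:lower}

From now on, $\eps$ is assumed to be smaller than a constant that depends only on $q$.

\subsection{Test problems}

All our lower bounds use the ordering cone $\R^q_+$ and the same initial simplex. Put $\sigma(y):=y_1+\dots+y_q$. Let $Z$ be a compact set of linear functionals with coefficients in $[-\frac12,\frac12]$. We identify $a\in Z$ with its coefficient vector and with the constraint $\sigma(y)-a(y)\ge1$. The constraint $a=0$ is called the \emph{floor}.

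Consider~\eqref{P} with $\Gamma(x)=x$ and $X=\{x\in[0,2]^q:\sigma(x)-a(x)\ge1\ \forall a\in Z\}$. The points $2e_i$ are feasible, so the ideal point is the origin. The initialization of~\cite{AUU24}, with the slice $\sigma\le4q$, gives
\[
P_0=\{y\ge0:\sigma(y)\le4q\},\qquad A=A_Z:=\{y\in P_0:\sigma(y)-a(y)\ge1\ \forall a\in Z\}.
\]
The origin is the only vertex of $P_0$ outside $A_Z$. For finite $Z$, this is a multi-objective linear program. We use three elementary properties.
\begin{enumerate}[label=(Z\arabic*)]
\item If $v\in P_0\setminus A_Z$, then $y^v=v+\lambda(\one-a)$, where $\lambda>0$ and $a$ is a convex combination of the constraints tight at $y^v$. The cut of $v$ is $a$. Moreover, $\sigma(y^v)\le2$ and $\sigma(y^v-v)\ge d(v)$.

Indeed, the projection of $v$ onto the set defined by the constraints of $Z$ alone has this form. It is nonnegative because $\one-a\ge\frac12\one$, and it has $\sigma\le2$ because some constraint is tight. So it lies in $P_0$.
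\item Call $v$ \emph{regular with cut $a$} if $a$ is the only element of $Z$ tight at $y^v$. Equivalently, $v$ violates $a$, and its orthogonal projection onto the hyperplane of $a$ satisfies all other constraints of $Z$ strictly. For finite $Z$, this persists under small perturbations of $v$ and of the elements of $Z$.
\item Let $P$ be $P_0$ intersected with finitely many constraints from $Z$, and let $y\ge0$ be nonzero. At the first point of $P$ on the ray through $y$, the tight constraints among these are exactly the ones that maximize $a(y)$.
\end{enumerate}

To force many cuts we use tangent planes of paraboloids. Fix $2\le n<q$, and write $y=(y',y'')$ with $y'\in\R^n$. Put $\tau:=y_1+\dots+y_n$ and $\hat y:=y'/\tau$. For $1\le p<n$, let $\pi_p$ select the first $p$ coordinates. The \emph{family of dimension $p$} consists of the following linear functionals of $y'$, with parameter $z\in[-1,2]^p$:
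\begin{equation}\label{eq:par}
a_{p,z}:=\gamma\bigl(4y_p-4\tau+2\ip z{\pi_py}-\|z\|^2\tau\bigr)=\gamma\tau\bigl(f_p(\hat y)-\|z-\pi_p\hat y\|^2\bigr).
\end{equation}
Here $f_p(\hat y):=4\hat y_p-4+\|\pi_p\hat y\|^2$, and $\gamma=\gamma(q)>0$ is so small that all coefficients lie in $[-\frac14,\frac14]$. On the unit simplex, $f_p(e_p)=1$, and $f_p<0$ where $\hat y_p<\frac34$. So different families are never positive at the same point $y\ge0$, and all of them are negative at $\one$.

\begin{lemma}[Covering]\label{lem:net}
Suppose that on $\{y''=0\}$ every element of $Z$ restricts to $0$ or to a functional~\eqref{eq:par}, and that the whole family of dimension $p$ occurs. Let $P$ be $P_0$ intersected with finitely many constraints from $Z$, and suppose that its error is at most $h$, where $h$ is below a constant depending on $q$. Then the parameters of its constraints of dimension $p$ cannot be covered by fewer than $\Omega(h^{-p/2})$ sets of diameter $\sqrt h$.
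\end{lemma}

\begin{proof}
Take $\hat y$ in the unit simplex with $f_p(\hat y)\ge\frac12$. The first point of $P$ on the ray through $(\hat y,0)$ violates the constraint with parameter $\pi_p\hat y$ by $O(h)$ at most. By (Z3), some constraint $a$ of $P$ has $a(\hat y,0)\ge\gamma f_p(\hat y)-O(h)>0$. It must belong to the family of dimension $p$, and by~\eqref{eq:par} its parameter is within $O(\sqrt h)$ of $\pi_p\hat y$. The points $\pi_p\hat y$ fill a set with nonempty interior in $\R^p$, so comparing volumes proves the lemma.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\ge3$ and $\beta_q:=\max\bigl\{q-2,\ \frac12(\lfloor q^2/4\rfloor-1)\bigr\}$. For every small $\eps$ there is a finite set $Z$ such that every run of the standard algorithm on $A_Z$ has $\N\gtrsim\eps^{-\beta_q}$.
\end{theorem}

We first force the algorithm to make many cuts whose hyperplanes pass through one point. We then perturb them, too slightly to affect the selection, so that this point splits into many vertices.

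\begin{proof}
Take $n=q-1$ and $r:=\lfloor(n-1)/2\rfloor$. Put $p_0:=n-1$ and $p_j:=n-2j$ for $1\le j\le r$. These numbers are distinct, and their sum is $\lfloor q^2/4\rfloor-1$. \emph{Family $j$} is the family of dimension $p_j$. It lies in the space of functionals $L_j:=\operatorname{span}(\tau,y_1,\dots,y_{p_j})$. Let $L_{r+1}$ be any subspace of codimension two in $L_r$. Then $L_0\supsetneq L_1\supsetneq\dots\supsetneq L_{r+1}$, and $\dim L_j/L_{j+1}=2$ for $j\ge1$.

\medskip\noindent\emph{Step 1: The unperturbed problem.}
Let $Z^*$ consist of the floor and the families $0,\dots,r$. The origin is regular, and its cut is the floor. Every point $v\in P_0\setminus A_{Z^*}$ with $\sigma(v)\ge1$ is also regular. Indeed, a constraint tight at $y^v$ has $a(y^v)=\sigma(y^v)-1>0$, and by~\eqref{eq:par} a positive maximum over $Z^*$ is attained only once.

A \emph{history} is a sequence of cuts that the standard algorithm can produce on $A_{Z^*}$ with tolerance $2\eps$. There are finitely many histories. They also account for farthest points that are not vertices. If $v$ is a farthest point of a polytope, some vertex $v'$ has $g^v(v')\ge g^v(v)=d(v)$. Then $g^v(v')=d(v')=d(v)$, so $v'$ is a farthest vertex with the same cut.

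Suppose that a cut with parameter $z$, made at $v$, follows a cut $a'$ of the same family with parameter $z'$. By (Z1) and~\eqref{eq:par},
\[
1\le(\sigma-a')(v)\le(\sigma-a')(y^v)-\tfrac12d(v)\le1+2\gamma\|z-z'\|^2-\tfrac12d(v).
\]
Hence family $j$ contributes $O(h^{-p_j/2})$ cuts of depth greater than $h$. Call a cut \emph{early} if its depth exceeds $M\eps$, and \emph{late} otherwise. Apply Lemma~\ref{lem:net} with $h=M\eps$ and with $h=2\eps$. For a sufficiently large constant $M$, every history has
\begin{equation}\label{eq:counts}
\gtrsim\eps^{-p_j/2}\text{ early cuts of each family }j\ge1,\qquad\gtrsim\eps^{-p_0/2}\text{ late cuts of family }0.
\end{equation}

\medskip\noindent\emph{Step 2: Making the run unique and stable.}
Let $Z^0$ be the finite set of all cuts in all histories. A \emph{perturbation} $Z$ of $Z^0$ moves each element slightly. For a proper initial segment $\pi$ of a history, let $P_\pi(Z)$ be $P_0$ intersected with the perturbed cuts of $\pi$. This polytope depends continuously on $Z$.

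The farthest points of $P_\pi(Z^0)$ from $A_{Z^0}$ are its farthest points from $A_{Z^*}$, and they have the same projections, since $A_{Z^0}\supseteq A_{Z^*}$ and $Z^0$ contains their cuts. So they are regular, their distance exceeds $2\eps$, and their cuts extend $\pi$ to initial segments of histories. By (Z2) and compactness, these three properties hold for all $\pi$ and all $Z$ near $Z^0$. For such $Z$, the cut selected at $P_\pi(Z)$ is therefore an element $a\in Z$ that maximizes
\[
\varphi_{\pi,a}(Z):=\max_{v\in P_\pi(Z)}\frac{1-\sigma(v)+a(v)}{\|\one-a\|}.
\]

Restrict for the moment to perturbations that fix the floor and keep family $j$ in $L_j$. If $\varphi_{\pi,a}>0$, then $a$ does not occur in $\pi$. Adding a small positive multiple of $\tau$ to $a$ then strictly increases $\varphi_{\pi,a}$ and changes no other $\varphi_{\pi,a'}$. So each tie $\varphi_{\pi,a}=\varphi_{\pi,a'}\ge\eps$ defines a closed, nowhere dense set of perturbations.

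Choose $Z^1$ near $Z^0$ with no such ties and in general position: no member of family $j$ lies in $L_{j+1}$, and for $j\ge1$ any two members are linearly independent modulo $L_{j+1}$. On $A_{Z^1}$, every run begins with the perturbed version $a^1=0,a^2,\dots,a^m$ of one fixed history. By continuity, for all $Z$ near $Z^1$, now without restriction, every run begins with the corresponding elements of $Z$.

\medskip\noindent\emph{Step 3: Choice of heights.}
The $a^i$ are functionals on $\R^n$. Given real numbers $\omega_1,\dots,\omega_m$, call $T\subseteq\{1,\dots,m\}$ \emph{exposed} if the $a^i$ with $i\in T$ are affinely independent and, for some $\xi\in\R^n$, the set $T$ is exactly the set of maximizers of $a^i(\xi)-\omega_i$ over $i\le\max T$. We give two choices of $\omega$.

\emph{First choice.} By regularity, for each $i$ there is $\xi_i$ with $a^i(\xi_i)>a^l(\xi_i)$ for all $l\ne i$. Choose $\omega_1,\omega_2,\dots$ in turn. For $i<k$, the indices $i$ and $k$ tie at $\lambda\xi_i$, where $\lambda=(\omega_i-\omega_k)/(a^i-a^k)(\xi_i)$. If $\omega_k$ is sufficiently negative, then $\lambda$ is so large that $i$ beats every other index below $k$. So all pairs are exposed. By~\eqref{eq:counts}, there are $\gtrsim\eps^{-(q-2)}$ of them.

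\emph{Second choice.} We assign heights to the families $j=r,r-1,\dots,0$ in turn. After treating family $j\ge1$, we maintain the following. For every choice of one index from each of the families $j,\dots,r$, there is $\xi$ such that $a^i(\xi)\le\omega_i$ for the floor and for all members of these families, with equality exactly at the chosen indices. We start with $\omega_1=1$ and $\xi=0$.

To treat family $j$, let $\Pi$ be the orthogonal projection onto $L_j\cap L_{j+1}^\perp$. For $i$ in this family, put
\[
\nu_i:=\frac{\Pi a^i}{\|\Pi a^i\|},\qquad\mu_i:=\begin{cases}1,&j\ge1,\\m+1-i,&j=0,\end{cases}\qquad\omega_i:=\lambda\mu_i\|\Pi a^i\|,
\]
where $\lambda$ is large. Given a vector $\xi$ from the previous stage and an index $k$ of family $j$, set
\[
\xi':=\xi+\Bigl(\lambda\mu_k-\frac{a^k(\xi)}{\|\Pi a^k\|}\Bigr)\nu_k.
\]
Functionals in $L_{j+1}$ take the same values at $\xi$ and $\xi'$, and $a^k(\xi')=\omega_k$. For any other $i$ in family $j$,
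\[
a^i(\xi')-\omega_i=\lambda\|\Pi a^i\|\bigl(\mu_k\ip{\nu_i}{\nu_k}-\mu_i\bigr)+(\text{a term independent of }\lambda).
\]
The coefficient of $\lambda$ is negative if $j\ge1$, because $\nu_i\ne\nu_k$. It is also negative if $j=0$ and $i<k$. Choose $\lambda$ so large that all the corresponding differences are negative.

At the end, every set consisting of a late cut of family $0$ and one early cut of each other family is exposed. Its independence follows from $a^i\in L_j\setminus L_{j+1}$. By~\eqref{eq:counts}, there are $\gtrsim\eps^{-(p_0+\dots+p_r)/2}$ such sets.

\medskip\noindent\emph{Step 4: Assembly.}
Take heights with $\gtrsim\eps^{-\beta_q}$ exposed sets, and a vector $\xi$ for each such set. Choose $\bar\xi$ so that every $\bar\xi+\xi$ has positive coordinates. For a small $\rho>0$, replace $a^i$ by
\[
a^i(y')-\rho\bigl(\omega_i+a^i(\bar\xi)\bigr)y_q.
\]
At the positive vector $(\rho(\bar\xi+\xi),1)$, this functional takes the value $\rho(a^i(\xi)-\omega_i)$. By (Z3), for each exposed set $T$ there is a point of $P_{\max T}$, interior to $P_0$, at which exactly the cuts in $T$ are tight. For small $\rho$ the normals of these cuts are linearly independent, so such a point persists under further small perturbations.

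Make one more perturbation, so that no $q+1$ of the hyperplanes have a common point. By Step~2, every run on the resulting problem generates $P_1,\dots,P_m$. For each exposed $T$, all cuts of $T$ are tight at some vertex of $P_{\max T}$, and one point can serve at most $2^q$ sets $T$. Hence $\N\gtrsim\eps^{-\beta_q}$.
\end{proof}

\section{Arbitrary selection rules}\label{sec:all}

Theorem~\ref{thm:lower} uses the order in which the standard algorithm makes its cuts. We now show that a quadratic exponent remains however the vertices are selected.

\begin{theorem}[Lower bound for all rules]\label{thm:all}
Let $q\ge5$. For every small $\eps$ there is a compact set $Z$ such that every run on $A_Z$, with any selection of eligible vertices at each iteration, ends with a polytope that has $\gtrsim\eps^{-q(q-4)/16}$ vertices.
\end{theorem}

\begin{proof}
Put $r:=\lfloor q/4\rfloor$, $p:=q-2r-2\ge1$ and $n:=p+1$, so that $y''\in\R^{2r+1}$. In the affine space of monic polynomials of degree $2r$, fix a simplex $S$ that contains $\prod_{l=1}^r(t-t_l)^2$ for all $t_1,\dots,t_r\in[0,1]$. Let $\psi_y$ be the linear combination of the $2r+1$ vertices of $S$ with coefficients $y''$.

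\medskip\noindent\emph{Step 1: A family of problems.}
An \emph{admissible system} $\chi$ consists of finitely many distinct numbers $t_i\in[0,1]$ and smooth functions $\chi_i\ge0$ on $\R^p$. The supports of the $\chi_i$ must be compact, pairwise disjoint and of diameter less than $\sqrt\eps$, and we require $\sum_i\|\chi_i\|_{C^2}<\rho$. Let $Z$ consist of the floor and the functionals
\[
a_z^\chi(y):=a_{p,z}(y')-\sum_i\chi_i(z)\,\psi_y(t_i),\qquad z\in[-1,2]^p.
\]
Let $d_0$ be the distance function for the empty system. We take $\rho$ small in terms of $q$ and $\eps$. Then for every admissible system the first cut is the floor, and $|d-d_0|<\eps/4$.

Call $v\in P_1=P_0\cap\{\sigma\ge1\}$ a \emph{candidate} if $d_0(v)>\eps/2$. This notion does not depend on $\chi$, and every eligible vertex after the first iteration is a candidate. By (Z1), a constraint tight at the projection $y^v$ of a candidate has $a(y^v)>\eps/4$. Hence $\tau(y^v)\gtrsim\eps$. By~\eqref{eq:par}, if $\rho$ is small enough, then $z\mapsto a_z^{\tilde\chi}(y^v)$ is strictly concave with an interior maximizer, for every admissible $\tilde\chi$. In particular $v$ is regular. Let $z^\chi(v)$ be the parameter of its cut.

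A critical point of a strictly concave function is its unique maximizer. With (Z2), this gives the following property.
\begin{itemize}
\item[$(*)$] If $\chi$ is changed to another admissible system without changing the values and gradients of its functions at $z^\chi(v)$, then the parameter and the cut of $v$ do not change. Here an absent function counts as zero.
\end{itemize}
Say that $v$ has \emph{label} $t_i$ if $\chi_i(z^\chi(v))>0$. If $v$ has no label, then all $\chi_i$ vanish at $z^\chi(v)$, and so do their gradients, since $\chi_i\ge0$. By $(*)$, $z^\chi(v)$ then equals the parameter $z^0(v)$ for the empty system. Consequently, $v$ has a label whenever some $\chi_i$ is positive at $z^0(v)$.

\medskip\noindent\emph{Step 2: Labeling every reachable cut.}
Suppose that finitely many candidates have been treated and have labels, and let $v$ be a candidate without a label. All $\chi_i$ vanish at $z^0(v)$, so this point differs from the parameters of the treated candidates. Take a smooth nonnegative bump that is positive at $z^0(v)$ and whose support avoids those parameters. If $z^0(v)$ lies in the support of some $\chi_i$, add the bump to $\chi_i$. Otherwise make it a new function, with a new number $t_i$. If first the support and then the height of the bump are chosen small enough, the system remains admissible. Now $v$ has a label, and by $(*)$ the treated candidates keep their cuts and labels.

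Start from the empty system and proceed in stages. At each stage, consider all polytopes obtained from $P_1$ by adding any subset of the cuts of the candidates treated in earlier stages. Treat all their vertices that are candidates. Each stage is finite.

Vertices selected in different iterations of a run are more than $\eps$ apart, because the later one satisfies the cut of the earlier one. So the length of a run is bounded in terms of $q$ and $\eps$ alone. Stop after that many stages. By induction on the iteration, in every run on the final problem, every cut after the floor comes from a treated candidate and so has a label.

\medskip\noindent\emph{Step 3: Assembly.}
Let $P$ be the last polytope of a run, and let $T$ be the set of labels of its cuts. The supports have diameter less than $\sqrt\eps$, so Lemma~\ref{lem:net} gives $|T|\gtrsim\eps^{-p/2}$.

On the face $P\cap\{y'=0,\ \sigma=1\}$, a cut with label $t_i$ reads $\psi_y(t_i)\ge0$. So this face is affinely isomorphic to
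\[
\{\psi\in S:\psi(t)\ge0\text{ for all }t\in T\}.
\]
For any $r$ labels, this polytope contains a square that vanishes at them. Hence it has a vertex that vanishes at them. A polynomial in $S$ has at most $2r$ zeros, so there are at least $\binom{|T|}r/\binom{2r}r\gtrsim\eps^{-rp/2}$ vertices. Finally,
\[
\frac{rp}2=\frac{(q-2)^2}{16}-\Bigl(r-\frac{q-2}4\Bigr)^2\ge\frac{q(q-4)}{16}.\qedhere
\]
\end{proof}

\section{Batch-cutting algorithm}\label{sec:batch}

Cuts in the same batch need not satisfy the separation~\eqref{eq:sep}. Many nearly equal cuts can create many more vertices, and each of these can produce its own cut in the next iteration. We show that this can continue throughout a run.

\begin{theorem}[Cost of batch cutting]\label{thm:batch}
Let $q\ge4$. There is $c=c(q)>0$ such that for every small $\eps$ there is a finite set $Z$ with the following property. On $A_Z$, the batch-cutting algorithm takes the same number $O(\log(1/\eps))$ of iterations for every $K\in\{1,2,\dots,\infty\}$, and
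\[
\N\gtrsim\min\bigl\{K,\ 2^{c/\sqrt\eps}\bigr\}^{\lfloor q/2\rfloor}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: A chain of cuts.}
Put $x(y):=2y_1/\sigma(y)-1$. Let $\zeta_0:=0$ and $\zeta_j:=2^{1-j}$ for $1\le j\le k+1$, where $k$ is chosen below. For a small constant $\gamma=\gamma(q)>0$, define the linear functionals
\[
b_j:=\gamma\sigma\,(2\zeta_jx-\zeta_j^2)=\gamma\sigma\,\bigl(x^2-(x-\zeta_j)^2\bigr).
\]
On any ray, the largest $b_j$ are those with $\zeta_j$ nearest to $x$. Let $Q_j$ be $P_0$ intersected with the constraints $b_0,\dots,b_j$, and let $d_0$ be the distance to $Q_{k+1}$. In this step, regularity refers to $\{b_0,\dots,b_{k+1}\}$. Since $x(\one)<0$, the origin is regular and its cut is the floor $b_0$. The only vertex of $Q_0$ outside $Q_{k+1}$ is $e_1$.

For $0\le j\le k$, let $R_j$ be the set of $y\ge0$ on the hyperplane of $b_j$ with $\zeta_{j+1}\le x<\frac32\zeta_{j+1}$. Thus $R_0=\{e_1\}$. By (Z3), for $j\ge1$, a point of $Q_j\setminus Q_{k+1}$ at which one of $b_1,\dots,b_j$ is tight lies in $R_j$.

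Write $\zeta=\zeta_{j+1}$. A point of $R_j$ violates $b_{j+1}$ by $2\gamma\sigma\zeta(\frac32\zeta-x)$. For small $\gamma$, projecting it onto the hyperplane of $b_{j+1}$ changes $x$ by at most $\frac14(\frac32\zeta-x)$. The projection therefore has $\frac78\zeta\le x<\frac32\zeta$. So every point of $R_j$ is regular with cut $b_{j+1}$.

On $R_j^*:=R_j\cap\{x\le\frac54\zeta_{j+1}\}$ we have $d_0\gtrsim\zeta_{j+1}^2$. Hence we can choose $k$, with $2^k$ of order $\eps^{-1/2}$, so that $d_0\ge2\eps$ on $R_0^*,\dots,R_k^*$.

For $1\le j\le k$, fix a $(q-1)$-dimensional closed ball $U_j$ in the relative interior of $R_j^*$. Also let
\[
I_j:=\{y\ge0:\sigma=1,\ x=\zeta_{j+1},\ y_4=\dots=y_q=0\},
\]
which is a segment in $R_j^*$. The constraints $b_1,\dots,b_{j-1}$ hold strictly on $U_j$ and $I_j$, and the floor holds strictly on $U_j$.

\medskip\noindent\emph{Step 2: Replacing each cut by a cluster.}
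We take $Z=\{0\}\cup Z_1\cup\dots\cup Z_{k+1}$, where $Z_j$ is a nonempty finite set within distance $\rho$ of $b_j$. A \emph{$j$-polytope} is $Q_0$ intersected with a nonempty subset of each of $Z_1,\dots,Z_j$. Its \emph{candidates} are its vertices with $d_0\ge\eps/2$.

As $\rho\to0$, the $j$-polytopes converge to $Q_j$, uniformly over all choices. Each of their vertices is a vertex of $Q_0$ or lies on a perturbed cut. So for $j\le k$ their candidates can accumulate only in the compact set $R_j\cap\{d_0\ge\eps/2\}$. We may therefore fix $\rho$ so that the following hold for all choices of the clusters.
\begin{enumerate}[label=(\alph*)]
\item The first cut is the floor, and $|d-d_0|<\eps/2$. A $j$-polytope has error greater than $\eps$ if and only if $j\le k$.
\item Let $v$ be a candidate of a $j$-polytope, $j\le k$. Then $v$ violates every $a\in Z_{j+1}$, and its projection onto the hyperplane of $a$ strictly satisfies all constraints of $Z\setminus Z_{j+1}$. Its projection $\bar v\ge0$ onto the hyperplane of $b_{j+1}$ has $x(\bar v)>\frac34\zeta_{j+1}$.
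\item The constraints of $Z_1,\dots,Z_{j-1}$ hold strictly on $U_j$ and $I_j$.
\end{enumerate}
Different candidates of one polytope have different projections $\bar v$. Otherwise they would differ by a vector with positive coordinates, and the larger one would be an interior point.

Put $Z_{k+1}:=\{b_{k+1}\}$, and choose $Z_1,\dots,Z_k$ in turn. Given $Z_1,\dots,Z_j$, let $V$ be the finite set of projections $\bar v$ of all candidates of all $j$-polytopes. We shall choose linear functionals $\phi_t$ and an injective map $t:V\to\R$ such that
\begin{equation}\label{eq:strict}
\phi_{t(\bar v)}(\bar v)<\phi_{t'}(\bar v)\qquad\text{for all $\bar v\in V$ and $t'\in t(V)\setminus\{t(\bar v)\}$.}
\end{equation}
We then put $Z_{j+1}:=\{b_{j+1}-\rho'\phi_t:t\in t(V)\}$, with $\rho'>0$ sufficiently small. By (b), \eqref{eq:strict} and (Z2), each candidate $v$ is regular with cut $b_{j+1}-\rho'\phi_{t(\bar v)}$, whatever the later clusters are.

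It follows that in every run $P_{j+1}$ is a $j$-polytope. For $j<k$, the algorithm adds to it $n_j:=\min(K,N_{j+1}^\eps)$ distinct elements of $Z_{j+1}$. By (a), it stops with $P_{k+2}$ for every $K$. It remains to choose $\phi_t$, which we do in one of two ways.

\medskip\noindent\emph{Step 3: Linear growth.}
Take $\phi_t:=t^2\sigma-2t\ell$ and $t:=\ell/\sigma$, where $\ell$ is a generic linear functional close to $y_2-y_3$. Then $t$ is injective on $V$, and~\eqref{eq:strict} holds. On $V$ we have $|y_2-y_3|/\sigma\le(1-x)/2$ with $x>\frac34\zeta_{j+1}$. On $I_{j+1}$, where $x=\frac12\zeta_{j+1}$, the function $y_2-y_3$ takes all values of modulus at most $(1-x)/2$. So each value in $t(V)$ is attained by $\ell/\sigma$ at a relatively interior point of $I_{j+1}$, and near that point the corresponding $\phi_t$ is the strict minimum.

By (c), for small $\rho'$, each of the $n_j$ new cuts therefore contributes its own edge to the polygon $P_{j+2}\cap\{\sigma=1,\ y_4=\dots=y_q=0\}$, which is a face of $P_{j+2}$. These edges lie close to $I_{j+1}$ and are not the whole boundary of the polygon. So they have at least $n_j+1$ endpoints, all eligible:
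\begin{equation}\label{eq:linear}
N_{j+2}^\eps\ge n_j+1.
\end{equation}

\medskip\noindent\emph{Step 4: Polynomial growth.}
Let $r:=\lfloor q/2\rfloor\ge2$. Pick $u\in U_{j+1}$ on no line through two points of $V$. Choose a basis $\ell_1,\dots,\ell_{q-1}$ of the linear functionals vanishing at $u$, with $\ell_2:=\sigma\,(x-x(u))$ and $\ell_1$ generic. Since $x(u)\le\frac58\zeta_{j+1}$, we have $\ell_2>0$ on $V$. The map $t:=-\ell_1/(2\ell_2)$ is injective on $V$. Put
\[
\phi_t:=t\,\ell_1+t^2\ell_2+\lambda\sum_{i=3}^{2r-1}t^i\ell_i+\lambda^2t^{2r}\sigma.
\]
Condition~\eqref{eq:strict} holds for $\lambda=0$, and hence for small $\lambda>0$.

Given distinct $t_1,\dots,t_r\in t(V)$, matching coefficients yields a point $y$ with $\sigma(y)=\sigma(u)$ and
\[
\phi_t(y)=\lambda^2\sigma(u)\prod_{i=1}^r(t-t_i)^2+\text{const}\qquad\text{for all }t.
\]
Any unused coordinate $\ell_i(y)$ is set to zero. All $\ell_i(y)$ tend to zero with $\lambda$, so $y\to u$. Choose $\lambda$, and then $\rho'$, small.

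Suppose that the cuts $t_1,\dots,t_r$ are among those added. By (Z3) and (c), they are all tight at the first point of $P_{j+2}$ on the ray through $y$. This point is close to $u$, so it has $d>\eps$. Since $d$ is convex, these $r$ cuts are all tight at some eligible vertex. At any vertex, $\phi_t$ is a polynomial of degree exactly $2r$ in $t$, so at most $2r$ elements of $Z_{j+1}$ are tight there. Thus
\begin{equation}\label{eq:growth}
N_{j+2}^\eps\ge\binom{n_j}{r}\Big/\binom{2r}{r}.
\end{equation}

\medskip\noindent\emph{Step 5: Assembly.}
Choose an integer $M=M(q)\ge2$ such that $\binom nr/\binom{2r}r\ge2n^2/M$ for all $n\ge M$. Use Step~3 for $j<M$ and Step~4 for $M\le j<k$. The bound on $\N$ is trivial for $K<M$, so let $K\ge M$. By~\eqref{eq:linear}, $n_M\ge M$. By~\eqref{eq:growth}, $n_{j+1}\ge\min(K,2n_j^2/M)$ from then on. Induction gives
\[
n_j\ge\min\Bigl\{K,\ \frac M2\,2^{2^{j-M}}\Bigr\}\qquad(M\le j<k).
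\]
Since $2^k\gtrsim\eps^{-1/2}$, applying~\eqref{eq:growth} with $j=k-1$ completes the proof.
\end{proof}

\begin{remark}[Dependence on the batch size]
On the problem of Theorem~\ref{thm:batch}, (F1) shows that $K=1$ costs only $O(\log^{\lfloor q/2\rfloor+1}(1/\eps))$ subproblems, whereas $K=\infty$ costs $2^{\Omega(1/\sqrt\eps)}$. The exponent of $K$ cannot be increased. On any problem there are $k=O((D/\eps)^{(q-1)/2})$ iterations~\cite{Als26}, since the farthest cuts still satisfy~\eqref{eq:sep}, and (F1) then gives $\N\lesssim(k+1)(Kk+1)^{\lfloor q/2\rfloor}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The norm-minimization algorithm makes an optimal number of cuts. Its number of subproblems is also optimal, up to logarithmic factors, for three objectives, but not for four or more. The worst-case exponent is $2$ for four objectives and has order $q^2$ in general, and no selection rule reduces this order. The vertex growth under batch cutting observed in~\cite{Als26} can make the cost exponential in a power of $1/\eps$.

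Several questions remain open.
\begin{enumerate}[label=(\arabic*)]
\item For $q\ge5$, we have determined the exponent of the standard algorithm only within a factor of two. We also do not know whether any logarithmic factor is needed in Theorem~\ref{thm:upper}.
\item Our hard problems depend on $\eps$, are nearly degenerate, and rely on exact arithmetic. The one in Theorem~\ref{thm:batch} also has a number of constraints that is exponential in a power of $1/\eps$. It would be useful to know which exponents occur for a fixed problem as $\eps\to0$.
\item The lower bounds concern algorithms that evaluate every vertex. They do not bound the number of subproblems solved by the LP-probe strategy of~\cite{Als26}, which inspects only some of the vertices.
\end{enumerate}

\end{document}
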